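# A Short Proof of the Sharp Error Bound for Multivariate Linear Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Wen, and Yuan proved that, among functions with Lipschitz continuous gradient, a quadratic maximizes the error of linear extrapolation whenever certain explicit parameters are non-negative. We give a short, self-contained proof of this theorem. The parameters turn out to be weighted barycentric coordinates of projected sample points, and the bound then follows from two applications of Jensen's inequality. The same description shows that the sign condition is also necessary. It further shows that the condition holds everywhere exactly when the sample simplex has no obtuse dihedral angle.

## 1 Introduction

An affine model built from $n+1$ function values is a standard tool in numerical computation, and one often needs to know how wrong it can be. Let $\Theta=\{x_1,\dots,x_{n+1}\}\subset\mathbb R^n$ be affinely independent, and let $\hat f$ be the affine function that agrees with $f$ on $\Theta$. For $\nu>0$, let $C^{1,1}_\nu(\mathbb R^n)$ be the class of differentiable functions satisfying
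$$\|Df(u)-Df(v)\|\le\nu\|u-v\|\quad\text{for all }u,v\in\mathbb R^n \tag{1.1}$$
in the Euclidean norm. The sharp error bound at a point $x_0\in\mathbb R^n$ is
$$z(\Theta,x_0)=\sup\big\{|\hat f(x_0)-f(x_0)|:\ f\in C^{1,1}_\nu(\mathbb R^n)\big\}.$$

Derivative-free optimization methods usually place their trial points outside $\operatorname{conv}(\Theta)$, which led Cao, Wen, and Yuan [6] to study $z(\Theta,x_0)$ for arbitrary $x_0$. They found a closed formula $\underline z(\Theta,x_0)$ for the supremum over quadratic functions. Their main theorem [6, Theorem 5.1] states that $z=\underline z$ whenever a computable family of parameters $\{\mu_{ij}\}$ is non-negative.

This paper makes three contributions, of which the first is its main purpose.

1. We prove that theorem in full, including the degenerate configurations and the fact that $\{\mu_{ij}\}$ is well defined. The proof uses only elementary linear algebra and convexity.
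2. We prove the converse, for which [6] reports numerical evidence.
3. We determine the sample sets for which $z=\underline z$ at every $x_0$. This proves one half of the conjecture in [6] and disproves the other.

After a review of earlier work, Section 2 fixes the notation and Section 3 proves the theorem. These two sections contain the entire proof. Section 4 treats the converse and the conjecture, Section 5 gives an application, and Section 6 concludes.

### 1.1 Related Work

For $x_0\in\operatorname{conv}(\Theta)$, the sharp bound is due to Waldron [8]. The theorem on extrapolation first appears in [5, Theorem 4.5], is presented again in [6], and is applied to simplicial search in [4]. The proof in [6] rests on five lemmas: two on the inertia and null space of a matrix $G$, one on the invertibility of a related matrix, one giving identities for $\{\mu_{ij}\}$, and a two-point inequality involving gradients. A weighted sum of the two-point inequalities is then expanded, and its function-value, gradient, and constant terms are evaluated in turn.

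The matrix $G$, the worst quadratic, and the parameters $\mu_{ij}$ used below all come from [5, 6]. So does the injectivity argument in Lemma 3.2, and the dimension count that follows it is the usual one behind Sylvester's law of inertia. Our identities (3.3) and (3.4) correspond to their identities for $\{\mu_{ij}\}$.

Up to scaling, $z$ is the second-order Zolotarev distance between two finitely supported measures. Bołbotowski and Bouchitté [3] express this distance through three-point transport plans with two martingale constraints; see also [2]. Ciosmak [7] relates such couplings to the order on measures defined by convex–concave functions. The Jensen step in Lemma 3.3 is a finite instance of the easy direction of that theory, and we do not claim the device as ours. What we add is the description (3.2) of the coupling by Lagrange polynomials, which makes both martingale constraints immediate. The exponential flow in Theorem 4.2 is adapted from the Wiener–Hopf factorization of Markov chains [1]. No result of these papers is assumed in our proofs.

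## 2 Notation and Preliminaries

The *Lagrange polynomials* of $\Theta$ are the affine functions $\ell_1,\dots,\ell_{n+1}$ such that $\ell_k$ equals $1$ at $x_k$ and $0$ at the other points of $\Theta$. Put $\alpha_k=\ell_k(x_0)$ for $k\ge1$ and $\alpha_0=-1$, and let
$$\mathcal I_+=\{k:\alpha_k>0\},\qquad \mathcal I_-=\{k:\alpha_k<0\},\qquad \mathcal J=\mathcal I_-\setminus\{0\}.$$
The error at $x_0$ is the linear functional
$$E(f):=\hat f(x_0)-f(x_0)=\sum_{k=0}^{n+1}\alpha_kf(x_k),$$
which vanishes on affine functions. Let $G=\sum_{k=0}^{n+1}\alpha_kx_kx_k^T$. If $a$ and $b$ are affine, then $a(u)b(u)$ differs from $(Da\cdot u)(Db\cdot u)$ by an affine function. Hence
$$E(ab)=Da\cdot G\,Db. \tag{2.1}$$

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $G$, and let $m$ be the number of negative ones. Choose an orthogonal matrix of eigenvectors $[\,P_\ge\ \ P_-\,]$, where the $m$ columns of $P_-$ belong to the negative eigenvalues. We use the Cartesian coordinates
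$$s=P_\ge^T(u-x_0)\in\mathbb R^{n-m},\qquad t=P_-^T(u-x_0)\in\mathbb R^m,$$
and write $u=(s,t)$ and $x_k=(s_k,t_k)$. In particular $t_0=0$. Either block may be empty, with $\mathbb R^0$ understood as a single point.

In these coordinates the form (2.1) is diagonal. Thus any affine functions $a=a(s)$ and $b=b(t)$ satisfy
$$E(ab)=0,\qquad E(a^2)\ge0,\qquad E(b^2)<0\ \text{ unless $b$ is constant}. \tag{2.2}$$

## 3 The Quadratic Bound

A quadratic $f$ with Hessian $H$ in the coordinates $(s,t)$ has $E(f)=\frac12\sum_k\lambda_k[H]_{kk}$ by (2.1), and (1.1) forces $|[H]_{kk}|\le\nu$. The largest error among quadratics in $C^{1,1}_\nu(\mathbb R^n)$ is therefore
$$\underline z(\Theta,x_0)=\frac\nu2\sum_{k=1}^n|\lambda_k|=E(q),\qquad\text{where } q(s,t)=\frac\nu2\big(\|s\|^2-\|t\|^2\big). \tag{3.1}$$

### 3.1 The Sign Condition

Let $Y_+$ and $Y_-$ be the matrices with rows $(x_k-x_0)^T$ for $k\in\mathcal I_+$ and for $k\in\mathcal J$, respectively.

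**Theorem 3.1** (Cao, Wen, and Yuan). *Let $\Theta\subset\mathbb R^n$ consist of $n+1$ affinely independent points, and let $x_0\in\mathbb R^n$. Define*
$$[\mu_{ij}]_{i\in\mathcal I_+,\,j\in\mathcal J}=\operatorname{diag}(\alpha_i)_{i\in\mathcal I_+}\,Y_+P_-(Y_-P_-)^{-1},\qquad \mu_{i0}=\alpha_i-\sum_{j\in\mathcal J}\mu_{ij}.$$
*If $\mu_{ij}\ge0$ for all $(i,j)\in\mathcal I_+\times\mathcal I_-$, then $z(\Theta,x_0)=\underline z(\Theta,x_0)$.*

**Remark.** By (3.2) below, the hypothesis says that $t_i\in\operatorname{conv}\{t_j:j\in\mathcal I_-\}$ for every $i\in\mathcal I_+$. That is, after projection onto the negative eigenspace of $G$, the points of positive weight lie in the simplex spanned by the points of negative weight.

### 3.2 Proofs

The first lemma shows that the parameters exist and identifies them.

**Lemma 3.2.** *The matrix $Y_-P_-$ is square and invertible, so $\{t_j\}_{j\in\mathcal I_-}$ consists of $m+1$ affinely independent points of $\mathbb R^m$. If $\{b_j\}_{j\in\mathcal I_-}$ are the Lagrange polynomials of these points, then*
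$$\mu_{ij}=\alpha_i\,b_j(t_i)\quad\text{for all }(i,j)\in\mathcal I_+\times\mathcal I_-. \tag{3.2}$$

*Proof.* The rows of the $|\mathcal J|\times m$ matrix $Y_-P_-$ are $t_j^T$, $j\in\mathcal J$. If $Y_-P_-v=0$, then $b(t)=v\cdot t$ vanishes at $t_j$ for all $j\in\mathcal I_-$. Hence $E(b^2)\ge0$, and (2.2) gives $v=0$. The matrix is thus injective.

If $|\mathcal J|>m$, then some nontrivial combination $a=\sum_{j\in\mathcal J}c_j\ell_j$ is independent of $t$, since this imposes only $m$ homogeneous linear conditions. But $E(a^2)=\sum_{j\in\mathcal J}\alpha_jc_j^2-a(x_0)^2<0$, contrary to (2.2). So the matrix is square and invertible.

The entries of $t^T(Y_-P_-)^{-1}$ are the functions $b_j(t)$, $j\in\mathcal J$, as one sees by evaluating at the points $t_k$, $k\in\mathcal I_-$. Since $b_0=1-\sum_{j\in\mathcal J}b_j$ and the rows of $Y_+P_-$ are $t_i^T$, we obtain (3.2). ∎

The second lemma contains the only estimate we need.

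**Lemma 3.3.** *Assume all $\mu_{ij}$ are non-negative. If $h(s,t)$ is convex in $s$ and concave in $t$, then $E(h)\ge0$.*

*Proof.* Lagrange polynomials reproduce affine functions, so (3.2) gives, for each $i\in\mathcal I_+$,
$$\sum_{j\in\mathcal I_-}\mu_{ij}\,b(t_j)=\alpha_i\,b(t_i)\quad\text{for all affine }b. \tag{3.3}$$
For each $j\in\mathcal I_-$, the equality $E(ab_j)=0$ from (2.2) reads
$$\sum_{i\in\mathcal I_+}\mu_{ij}\,a(s_i)=|\alpha_j|\,a(s_j)\quad\text{for all affine }a. \tag{3.4}$$
Thus $t_i$ is the convex combination of the points $t_j$ with weights $\mu_{ij}/\alpha_i$, and $s_j$ is the convex combination of the points $s_i$ with weights $\mu_{ij}/|\alpha_j|$. Jensen's inequality, first in $s$ and then in $t$, yields
$$\sum_{j\in\mathcal I_-}|\alpha_j|\,h(s_j,t_j)\ \le\ \sum_{i\in\mathcal I_+}\sum_{j\in\mathcal I_-}\mu_{ij}\,h(s_i,t_j)\ \le\ \sum_{i\in\mathcal I_+}\alpha_i\,h(s_i,t_i).$$
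The right side minus the left side is $E(h)$. ∎

*Proof of Theorem 3.1.* Let $f\in C^{1,1}_\nu(\mathbb R^n)$ and $h=q\pm f$. By (1.1),
$$\big(D_sh(s,t)-D_sh(s',t)\big)\cdot(s-s')\ge\nu\|s-s'\|^2-\nu\|s-s'\|^2=0,$$
so $h$ is convex in $s$. In the same way, $h$ is concave in $t$. Lemma 3.3 gives $E(q)\pm E(f)\ge0$, that is, $|E(f)|\le E(q)=\underline z(\Theta,x_0)$. Equality holds for $f=q\in C^{1,1}_\nu(\mathbb R^n)$. ∎

## 4 The Range of Validity of the Quadratic Bound

Formula (3.2) also answers the questions about $\{\mu_{ij}\}$ raised at the end of [6]. We begin with the converse of Theorem 3.1.

**Theorem 4.1.** *If some $\mu_{ij}$ is negative, then $z(\Theta,x_0)>\underline z(\Theta,x_0)$.*

*Proof.* We have $b_j(t_i)<0$ and $b_j(t_j)=1$, so $Db_j\ne0$. Put
$$\tau=b_j/\|Db_j\|,\qquad f(s,t)=q(s,t)+\nu\min\{\tau(t),0\}^2.$$
Choose Cartesian coordinates on $\mathbb R^m$ of which $\tau$ is one. Up to an affine function, $f$ is then the sum of $-\frac\nu2\tau|\tau|$ and of $\pm\frac\nu2$ times the squares of the other $n-1$ coordinates. Each of these univariate functions has a $\nu$-Lipschitz derivative, so $f\in C^{1,1}_\nu(\mathbb R^n)$. Since $\tau(t_k)\ge0$ for all $k\in\mathcal I_-$,
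$$E(f)=E(q)+\nu\sum_{k\in\mathcal I_+}\alpha_k\min\{\tau(t_k),0\}^2>\underline z(\Theta,x_0).\qquad∎$$

The vector $D\ell_k$ is an inward normal to the facet of $\operatorname{conv}(\Theta)$ opposite $x_k$. The simplex therefore has no obtuse dihedral angle exactly when
$$D\ell_k\cdot D\ell_p\le0\quad\text{for all }k\ne p. \tag{4.1}$$

**Theorem 4.2.** *The parameters $\{\mu_{ij}\}$ are non-negative for every $x_0\in\mathbb R^n$ if and only if (4.1) holds.*

*Proof.* Assume (4.1), and suppose that $b_j(t_i)<0$ for some $x_0$ and some $(i,j)\in\mathcal I_+\times\mathcal I_-$. Let $\Lambda_-$ be the diagonal matrix of the negative eigenvalues of $G$. For $r\ge0$, define the linear function
$$a_r(s,t)=-\,t\cdot\exp(r\Lambda_-^{-1})\,Db_j,$$
and let $\dot a_r$ be its derivative in $r$. Then $\dot a_r(x_0)=0$ and $G\,D\dot a_r=Da_r$, so
$$\alpha_k\dot a_r(x_k)=E(\ell_k\dot a_r)\overset{(2.1)}{=}D\ell_k\cdot Da_r\quad\text{for }k=1,\dots,n+1. \tag{4.2}$$

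Since $a_0=b_j(0)-b_j$, we have $a_0(x_i)>a_0(x_k)$ for all $k\in\mathcal I_-$, and in particular $a_0(x_i)>0$. Also $a_r(x_k)\to0$ as $r\to\infty$. Hence $a_r(x_k)$ attains a maximum $A>0$ over $r\ge0$ and $1\le k\le n+1$. Fix a maximizing $r$, and let $K=\{k\geq 1:a_r(x_k)=A\}$.

For $k\in K$, the left side of (4.2) is non-positive. Indeed, if $r>0$ then $\dot a_r(x_k)=0$, while if $r=0$ then $\dot a_r(x_k)\le0$ and $k\notin\mathcal I_-$. Expanding $a_r-A$ in Lagrange polynomials shows that the right side equals
$$\sum_{p\notin K}\big(a_r(x_p)-A\big)\,D\ell_k\cdot D\ell_p,$$
whose terms are non-negative by (4.1). Therefore $D\ell_k\cdot D\ell_p=0$ for all $k\in K$ and $p\notin K$. The vector $\sum_{k\in K}D\ell_k=-\sum_{p\notin K}D\ell_p$ is then orthogonal to itself, so $\sum_{k\in K}\ell_k$ is constant. As $K$ is nonempty, this forces $K=\{1,\dots,n+1\}$. Hence $a_r\equiv A$, contradicting $a_r(x_0)=0$.

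Conversely, suppose $D\ell_1\cdot D\ell_2>0$. For $\varepsilon>0$, take the point $x_0$ with $\alpha_2=-\varepsilon$ and $\alpha_k=(1+\varepsilon)/n$ for the other $k\ge1$. By Lemma 3.2, $G$ has exactly one negative eigenvalue $\lambda$, with unit eigenvector $e$, and $t_2\neq0$. By (2.1), $\alpha_kt_k=E(\ell_kt)=\lambda\,D\ell_k\cdot e$ for $k\ge1$. Thus
$$\mu_{12}=\frac{\alpha_1t_1}{t_2}=-\varepsilon\,\frac{D\ell_1\cdot e}{D\ell_2\cdot e}.$$
As $\varepsilon\to0$, the matrix $G$, in the original coordinates, tends to the covariance matrix of the uniform distribution on $\Theta\setminus\{x_2\}$. This limit is positive semidefinite, and its null space is spanned by $D\ell_2$. Since $e\cdot Ge<0$, every limit point of $e$ lies in that null space. The last fraction therefore tends to $D\ell_1\cdot D\ell_2/\|D\ell_2\|^2>0$, and $\mu_{12}<0$ for small $\varepsilon$. ∎

The conjecture in [6] has two parts. The first asserts that $\{\mu_{ij}\}$ is non-negative for every $x_0$ if no three points of $\Theta$ form an obtuse triangle. The second asserts that otherwise some $x_0$ produces a negative parameter.

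**Corollary 4.3.** *The first part of the conjecture fails for $n=3$. The second part holds in every dimension.*

*Proof.* Take $x_{1,2}=(\pm2,0,0)$ and $x_{3,4}=(0,\pm2,1)$. Every face has side lengths $3,3,4$ and is acute. However, $\ell_{1,2}(u)=\frac12(1-u_3)\pm\frac14u_1$, so $D\ell_1\cdot D\ell_2=\frac3{16}>0$. By Theorem 4.2, some $x_0$ produces a negative parameter.

Now suppose three points of $\Theta$ form an obtuse triangle, and let $x_0$ range over its plane. The other points of $\Theta$ have $\alpha_k=0$, and (2.1) gives $G=\sum_k\alpha_k(x_k-x_0)(x_k-x_0)^T$. So $G$ is the matrix of the planar problem extended by zero, and the two problems have the same parameters. The dihedral angles of a triangle are its ordinary angles, so Theorem 4.2 with $n=2$ supplies the required $x_0$. ∎

## 5 Application in Simplicial Search

The complexity analysis in [6] uses Theorem 3.1 to bound the error at the reflection point $x_0=\frac2n\sum_{i=1}^nx_i-x_{n+1}$ of a regular simplex of radius $\delta$. With (3.2), the hypothesis is quick to verify.

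Let $c=\frac1n\sum_{i=1}^nx_i$ and $d=x_{n+1}-c=c-x_0$. Applying (2.1) to the components of $u-c$ gives
$$G=\frac2n\sum_{i=1}^n(x_i-c)(x_i-c)^T-2dd^T.$$
The vector $d$ is orthogonal to each $x_i-c$ with $1\le i\le n$, so it spans the negative eigenspace. Each of $t_1,\dots,t_n$ is then the midpoint of $t_0$ and $t_{n+1}$, and $\mu_{ij}=\frac2n\cdot\frac12>0$. Theorem 3.1 and the Pythagorean theorem recover the bound of [6]:
$$z(\Theta,x_0)=\nu\Big(\frac1n\sum_{i=1}^n\|x_i-c\|^2+\|d\|^2\Big)=\nu\|x_1-x_{n+1}\|^2=\frac{2n+2}{n}\,\nu\delta^2.$$

## 6 Discussion

Two choices account for the brevity of the proof. Writing $\mu_{ij}=\alpha_ib_j(t_i)$ reduces the matrix identities of [6] to the reproduction of affine functions and the single relation $E(ab_j)=0$. Applying Jensen's inequality to $q\pm f$ removes the two-point gradient inequality, along with the gradient terms to cancel and the constant term to evaluate. Zero eigenvalues need no separate lemma, because they belong to the $s$ block.

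Theorems 3.1 and 4.1 together decide exactly when a quadratic is the worst function. When it is not, the value of $z(\Theta,x_0)$ for $n=2$ is treated in [6, Section 6], and we have not revisited it. We know of no general closed formula for that case when $n\ge3$.

## References

[1] M. T. Barlow, L. C. G. Rogers, and D. Williams. Wiener–Hopf factorization for matrices. *Séminaire de Probabilités*, 14:324–331, 1980.

[2] K. Bołbotowski. Bi-martingale optimal transport and its applications. arXiv:2510.27451, 2025.

[3] K. Bołbotowski and G. Bouchitté. Kantorovich–Rubinstein duality theory for the Hessian. arXiv:2412.00516, 2024.

[4] L. Cao, W. Hu, and J. Wang. Complexity analysis of the regular simplicial search method with reflection and shrinking steps for derivative-free optimization. arXiv:2508.16561, 2025.

[5] L. Cao, Z. Wen, and Y. Yuan. Some sharp error bounds for multivariate linear interpolation and extrapolation. arXiv:2209.12606, 2022.

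[6] L. Cao, Z. Wen, and Y. Yuan. The error in multivariate linear extrapolation with applications to derivative-free optimization. arXiv:2307.00358, 2023.

[7] K. J. Ciosmak. Characterisation of optimal solutions to second-order Beckmann problem through bimartingale couplings and leaf decompositions. Preprint. (Cited from memory, for attribution only.)

[8] S. Waldron. The error in linear interpolation at the vertices of a simplex. *SIAM Journal on Numerical Analysis*, 35(3):1191–1200, 1998.
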